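# A short convergence proof for distributed subgradient-free Nash equilibrium seeking in two-network zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Yue and Meng for constrained two-network zero-sum games, in which the agents communicate over unbalanced digraphs and can only evaluate their nonsmooth costs. Their main theorem says that the states converge almost surely to a neighborhood of the Nash equilibrium. We derive it from a single one-step inequality. Averaging lowers a weighted squared distance by an amount quadratic in the disagreement, and this absorbs the errors that disagreement causes. No preliminary consensus analysis is needed. The resulting bound is slightly smaller and controls the whole duality gap. Two counterexamples show that the sampling and zero-sum conventions of the original statement cannot be read more broadly than its proof uses them.

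## I. Introduction

Zero-sum games between two teams model situations in which cooperating devices face a coordinated opponent, as when a communication network is jammed. Gharesifard and Cortés [2] studied such two-network games by means of continuous-time distributed dynamics. Lou et al. [3] treated switching and unbalanced graphs with a projected subgradient method. Huang, Lei and Hong [4] obtained almost sure convergence with noisy subgradients, for compact strategy sets and doubly stochastic weights. For agents that can only measure their costs, Yue and Meng [1] combined the Gaussian oracles of Nesterov and Spokoiny [5] with the Perron-vector rescaling of Mai and Abed [6]. Their main result is [1, Theorem IV.2].

The analyses in [1], [4], [6] have two stages. One unrolls the iteration to bound the distance from each agent to a network average. The other inserts that bound into a descent inequality. The closest to ours is [6, Theorem 1], which concerns minimization and tracks a Perron-weighted sum of squared distances. It handles averaging by Jensen's inequality, so the disagreement must still be estimated separately. However, the amount lost in Jensen's inequality is at least a constant times the squared disagreement. For pure consensus this was shown by Nedić and Liu [7, Lemmas 2 and 3], building on Touri and Nedić [8]. We keep that amount. Offsetting disagreement errors against the contraction of averaging is a known device (compare [9] for optimization and [10] for strongly monotone games), and our supermartingale is that of Robbins and Siegmund [11]. What we add is the observation that these tools remove the first stage of [1] altogether.

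This paper makes three contributions. First, it gives a short proof of [1, Theorem IV.2] that uses no network averages, projection errors or unrolled state recursions. Unbounded strategy sets and nonmonotone step sizes remain allowed. Second, it replaces the factor $D_1\sqrt{n_1}+2D_2\sqrt{n_2}$ in that theorem by $D_1\sqrt{n_1}+D_2\sqrt{n_2}$. Third, it clarifies two hypotheses. The wording of [1] permits Gaussian samples truncated to arbitrary symmetric sets, and it treats the zero-sum property of the smoothed game as automatic. The theorem is false under either literal reading. We therefore use untruncated Gaussians and state the smoothed zero-sum identity explicitly. The argument also covers every truncation for which the oracle properties used in [1] hold.

Section II formulates the problem and Section III recalls the algorithm. Section IV proves the theorem, Section V gives the examples, and Section VI concludes. The three lemmas are proved in the appendices.

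*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb E$ is expectation, and ${\rm I}_i$ is the $i$-th coordinate vector. We write a.s. for "almost surely". We use Doob's theorem [13]: a nonnegative supermartingale, or an $L^2$-bounded martingale, converges a.s. to a finite limit.

## II. Preliminaries and Problem Statement

### A. Graph theory

All digraphs have a self-loop at every node. A weight matrix $A=[a_{is}]$ has $a_{is}>0$ if $(s,i)$ is an edge and $a_{is}=0$ otherwise, and its rows sum to one. If the digraph is strongly connected, the Perron–Frobenius theorem [12] gives a vector $\rho$ with positive entries such that $\rho^TA=\rho^T$ and $\sum_i\rho_i=1$. For a tuple of vectors $\mathbf z=(z_1,\dots,z_m)$, write
$$
(A\mathbf z)_i=\sum_s a_{is}z_s,\qquad \|\mathbf z\|_\rho^2=\sum_i\rho_i\|z_i\|^2,\qquad \delta(\mathbf z)=\max_{s,t}\|z_s-z_t\|.
$$

### B. Convex analysis

The projection $P_{\mathcal X}$ onto a closed convex set satisfies $\|P_{\mathcal X}(u)-x\|\le\|u-x\|$ for every $x\in\mathcal X$. We call $f(x,y)$ (strictly) convex-concave if it is (strictly) convex in $x$ and (strictly) concave in $y$.

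### C. Saddle point, zero-sum game, and Nash equilibrium

Suppose that one player chooses $x\in\mathcal X$ to minimize $F(x,y)$ and the other chooses $y\in\mathcal Y$ to maximize it. The Nash equilibria are the saddle points, that is, the pairs $(x^*,y^*)\in\mathcal X\times\mathcal Y$ with
$$
F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.
$$
A strictly convex function has at most one minimizer on a convex set. So if $F$ is strictly convex-concave, then $F(x,y^*)-F(x^*,y)>0$ whenever $(x,y)\ne(x^*,y^*)$.

### D. Problem statement

For $\iota=1,2$, subnetwork $\iota$ has agents $\mathcal V_\iota=\{1,\dots,m_\iota\}$, a digraph $\mathcal G_\iota$ and a weight matrix $A_\iota$. Every agent also hears from at least one agent of the other subnetwork. Agent $s\in\mathcal V_\iota$ can evaluate a function $f_{\iota s}:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$. The strategy sets $\mathcal X\subseteq\mathbb R^{n_1}$ and $\mathcal Y\subseteq\mathbb R^{n_2}$ are closed and convex. The game is zero-sum,
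$$
F:=\sum_{i\in\mathcal V_1}f_{1i}=\sum_{j\in\mathcal V_2}f_{2j}\quad\text{on }\mathcal X\times\mathcal Y, \tag{1}
$$
and has a Nash equilibrium $(x^*,y^*)$.

## III. Distributed Stochastic Subgradient-Free Algorithm

### A. Gaussian approximations of the cost functions

Fix $\mu>0$. With $\xi\in\mathbb R^{n_1}$ and $\eta\in\mathbb R^{n_2}$ independent standard Gaussian vectors, put
$$
f_{\iota s\mu}(x,y)=\mathbb E\,f_{\iota s}(x+\mu\xi,\,y+\mu\eta).
$$
As in [1, Section III-A], the smoothed game is taken to be zero-sum,
$$
F_\mu:=\sum_{i\in\mathcal V_1}f_{1i\mu}=\sum_{j\in\mathcal V_2}f_{2j\mu}\quad\text{on }\mathcal X\times\mathcal Y, \tag{2}
$$
and to have a saddle point $(x_\mu^*,y_\mu^*)$. Identity (2) is automatic if the two sums in (1) agree at all points that can be queried.

**Assumption III.1.** Each $f_{\iota s}$ is convex-concave. Its subgradients in $x$ have norm at most $D_1$, and its supergradients in $y$ have norm at most $D_2$. Some $f_{1i}$ is strictly convex-concave on $\mathcal X\times\mathcal Y$.

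In [1] the convexity and the bounds are imposed on a set containing $\mathcal X\times\mathcal Y$ and are applied at every queried point. For Gaussian samples that set is the whole space.

**Assumption III.2.** Both $\mathcal G_1$ and $\mathcal G_2$ are strongly connected.

The Perron vectors of $A_1$ and $A_2$ are denoted by $\rho_1$ and $\rho_2$.

### B. The algorithm

Let $\mathbf x^k=(x_i^k)_{i\in\mathcal V_1}$ and $\mathbf y^k=(y_j^k)_{j\in\mathcal V_2}$. Starting from given points $x_i^0\in\mathcal X$ and $y_j^0\in\mathcal Y$, the algorithm of [1] is
$$
x_i^{k+1}=P_{\mathcal X}\Big((A_1\mathbf x^k)_i-\frac{\alpha_k}{\upsilon_{ii}^k}\,g_{1i}^k\Big),\qquad
y_j^{k+1}=P_{\mathcal Y}\Big((A_2\mathbf y^k)_j+\frac{\alpha_k}{\omega_{jj}^k}\,g_{2j}^k\Big). \tag{3}
$$
The step sizes satisfy $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. The agents obtain the scaling factors by repeatedly averaging the vectors $\upsilon_i^0={\rm I}_i$ and $\omega_j^0={\rm I}_j$, so that $\upsilon_{ii}^k=[A_1^k]_{ii}$ and $\omega_{jj}^k=[A_2^k]_{jj}$. The oracles are
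$$
g_{1i}^k=\frac{f_{1i}(x_i^k+\mu\xi_{1i}^k,\ \Pi_{1i}^k+\mu\eta_{1i}^k)-f_{1i}(x_i^k,\Pi_{1i}^k)}{\mu}\,\xi_{1i}^k,
$$
$$
g_{2j}^k=\frac{f_{2j}(\Pi_{2j}^k+\mu\xi_{2j}^k,\ y_j^k+\mu\eta_{2j}^k)-f_{2j}(\Pi_{2j}^k,y_j^k)}{\mu}\,\eta_{2j}^k.
$$
Here $\Pi_{1i}^k$ is a fixed convex combination of the states $y_s^k$ heard by agent $i$. Likewise, $\Pi_{2j}^k$ is a fixed convex combination of the states $x_s^k$ heard by agent $j$.

**Assumption III.3.** All the samples $\xi_{\iota s}^k$ and $\eta_{\iota s}^k$ are independent standard Gaussian vectors.

Let $\mathbb E_k$ denote conditional expectation given the samples drawn before step $k$. The next lemma collects standard smoothing facts in the manner of [5]. Appendix A proves it.

**Lemma III.1.** Under Assumptions III.1 and III.3, the following hold on $\mathcal X\times\mathcal Y$.

(i) Each $f_{\iota s\mu}$ is convex-concave, with $\|\nabla_xf_{\iota s\mu}\|\le D_1$ and $\|\nabla_yf_{\iota s\mu}\|\le D_2$. The function $F_\mu$ is strictly convex-concave.

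(ii) $\mathbb E_kg_{1i}^k=\nabla_xf_{1i\mu}(x_i^k,\Pi_{1i}^k)$ and $\mathbb E_kg_{2j}^k=\nabla_yf_{2j\mu}(\Pi_{2j}^k,y_j^k)$. Moreover, $\mathbb E_k\|g_{\iota s}^k\|^2$ is bounded by a constant.

(iii) $-\mu D_2\sqrt{n_2}\le f_{\iota s\mu}-f_{\iota s}\le\mu D_1\sqrt{n_1}$.

## IV. Main Results

We first quantify the decrease produced by averaging. We then use it to obtain consensus and convergence together.

### A. The decrease produced by averaging

Part (i) of the next lemma is the fixed-graph case of an estimate in [7]. Part (ii) is a standard consequence. Both are proved in Appendix B.

**Lemma IV.1.** Let $A$ be a weight matrix of a strongly connected digraph, with Perron vector $\rho$.

(i) There is $c\in(0,1]$ such that $\|A\mathbf z\|_\rho^2\le\|\mathbf z\|_\rho^2-c\,\delta(\mathbf z)^2$ for all $\mathbf z$.

(ii) For each $i$, the entries $[A^k]_{ii}$ are positive and $\sum_k\big|\rho_i/[A^k]_{ii}-1\big|<\infty$.

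### B. Almost sure convergence

The algorithm commutes with translations, because all weights sum to one. We therefore choose coordinates in which $(x_\mu^*,y_\mu^*)=(0,0)$. On the closed set $\mathcal X^{m_1}\times\mathcal Y^{m_2}$ define
$$
V=1+\|\mathbf x\|_{\rho_1}^2+\|\mathbf y\|_{\rho_2}^2,\qquad
\Delta=\max\{\delta(\mathbf x),\delta(\mathbf y)\},\qquad
H=F_\mu(x_1,0)-F_\mu(0,y_1)+\Delta .
$$
Here $x_1$ and $y_1$ are simply the states of the first agent of each subnetwork.

The function $H$ is continuous, and it is positive away from the origin. Indeed, by Lemma III.1(i) and Section II-C, $H\ge0$, and $H=0$ forces $x_1=0$, $y_1=0$ and $\Delta=0$.

Write $V_k$ and $H_k$ for the values at $(\mathbf x^k,\mathbf y^k)$. The following one-step inequality is proved in Appendix C.

**Lemma IV.2.** Under Assumptions III.1–III.3, there are deterministic numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$ such that
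$$
\mathbb E_kV_{k+1}\le(1+\varepsilon_k)V_k-2\alpha_kH_k\qquad\text{for all }k\ge0. \tag{4}
$$

**Theorem IV.1.** Let Assumptions III.1–III.3 hold, and put
$$
\vartheta_0=\mu\min\{m_1,m_2\}\big(D_1\sqrt{n_1}+D_2\sqrt{n_2}\big).
$$
With probability one, for all $i\in\mathcal V_1$ and $j\in\mathcal V_2$, the states generated by (3) satisfy $x_i^k\to x_\mu^*$ and $y_j^k\to y_\mu^*$, and
$$
\lim_{k\to\infty}F(x_i^k,y^*)-F(x^*,y^*)\le\vartheta_0,\qquad
\lim_{k\to\infty}F(x^*,y_j^k)-F(x^*,y^*)\ge-\vartheta_0. \tag{5}
$$

**Proof:** Let $b_k=\prod_{r\ge k}(1+\varepsilon_r)$, which is finite and tends to $1$. Since $b_{k+1}(1+\varepsilon_k)=b_k$, $b_{k+1}\ge1$ and $H_k\ge0$, inequality (4) shows that
$$
b_kV_k+2\sum_{r<k}\alpha_rH_r
$$
is a nonnegative supermartingale. It therefore converges a.s. Fix a sample path on which it does. The nondecreasing sum is then bounded, so $\sum_k\alpha_kH_k<\infty$, and $V_k$ tends to a finite limit $V_\infty\ge1$.

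Suppose that $V_\infty>1$. The states then eventually stay in the compact set $\{(1+V_\infty)/2\le V\le2V_\infty\}$. This set excludes the origin, so $H$ has a positive minimum on it. Since $\sum_k\alpha_k=\infty$, we get $\sum_k\alpha_kH_k=\infty$, a contradiction. Hence $V_\infty=1$, which means that $x_i^k\to x_\mu^*$ and $y_j^k\to y_\mu^*$ for all $i$ and $j$.

Finally, sum Lemma III.1(iii) over the smaller subnetwork, using (1) and (2). For every $(x,y)\in\mathcal X\times\mathcal Y$, this gives
$$
F(x_\mu^*,y)-F(x,y_\mu^*)\le F_\mu(x_\mu^*,y)-F_\mu(x,y_\mu^*)+\vartheta_0\le\vartheta_0. \tag{6}
$$
At $(x,y)=(x^*,y^*)$, the left side is the sum of the nonnegative numbers $F(x_\mu^*,y^*)-F(x^*,y^*)$ and $F(x^*,y^*)-F(x^*,y_\mu^*)$. Each is therefore at most $\vartheta_0$, and (5) follows by continuity of $F$. ∎

**Remark IV.1.** Theorem IV.2 of [1] is (5) with the larger constant
$$
\vartheta=\mu\min\{m_1,m_2\}\big(D_1\sqrt{n_1}+2D_2\sqrt{n_2}\big).
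$$
The consensus result [1, Theorem IV.1], a prerequisite there, is a consequence here. Inequality (6) also bounds the duality gap of the limit by $\vartheta_0$.

**Remark IV.2.** The sampling law and the behavior of the costs outside $\mathcal X\times\mathcal Y$ enter only through (2) and Lemma III.1. The values of the constants in parts (i) and (ii) play no role. The proof thus applies to truncated samples whenever these properties hold. With the weaker form of (iii) given in [1, Lemma III.1], it yields exactly $\vartheta$.

## V. Examples

These examples concern the scope of the theorem and are not used in its proof. In [1], $\xi$ and $\eta$ may be conditioned on symmetric sets $\mathcal U$ and $\mathcal W$.

Let $h(z)=\sqrt{1+\|z\|^2}$, which is strictly convex and $1$-Lipschitz. Let $p$ and $\sigma^2$ be the density and variance of a standard Gaussian conditioned on $[-1,1]$. Since $p$ decreases in $|t|$, comparison with the uniform law gives $\sigma^2\le1/3$.

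**Example V.1 (arbitrary truncation makes the statement false).** Take $\mathcal U=[-1,1]\times\mathbb R$, $\mathcal W=\mathbb R$, $\mathcal X=\{(t,t):t\ge0\}$, $\mathcal Y=\{0\}$ and $m_1=m_2$. Give every agent the cost
$$
f(x,y)=(2,-1)\,x+\tfrac1{24}\big(h(x)-h(y)\big).
$$
Since $f((t,t),0)\ge t$ and $f(0,0)=0$, the equilibrium is the origin. The smoothed game has a saddle point by coercivity. With $\mathbf 1=(1,1)^T$, the Cauchy–Schwarz inequality gives
$$
\mathbb E_k\,\mathbf 1^Tg_{1i}^k\le2\sigma^2-1+\tfrac1{24}\mathbb E\big[(\|\xi\|+|\eta|)\,|\mathbf 1^T\xi|\big]\le-\tfrac13+\tfrac{(\sqrt2+1)\sqrt2}{24}<-\tfrac16.
$$
Projection onto $\mathcal X$ does not decrease $\mathbf 1^Tx$. Hence $T_k=\sum_i\rho_{1i}\mathbf 1^Tx_i^k$ satisfies
$$
T_{k+1}-T_k\ge-\alpha_k\sum_i\frac{\rho_{1i}}{\upsilon_{ii}^k}\,\mathbf 1^Tg_{1i}^k.
$$
By Lemma IV.1(ii), the conditional means of the right side sum to $+\infty$, and its centered partial sums form an $L^2$-bounded martingale. Thus $T_k\to\infty$ a.s. It follows that $\max_iF(x_i^k,y^*)\to\infty$, so no bound of the form (5) holds.

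**Example V.2 (identity (2) cannot be omitted).** Use untruncated samples, with $\mathcal X=[0,\infty)$, $\mathcal Y=\{0\}$ and $m_1\ge m_2=2$. For $f(x,y)=2x+h(x)-h(y)$, set
$$
f_{1i}=f/m_1+\max\{0,-x\},\qquad f_{2j}=f/2.
$$
Then (1) holds and the equilibrium is the origin. Assumption III.1 holds with $D_1=3$ and $D_2=1$, so $\vartheta=10\mu$.

Because $\mathcal Y=\{0\}$, replacing the second subnetwork by a copy of the first does not change $\mathbf x^k$. Theorem IV.1 then shows that $x_i^k$ tends a.s. to the minimizer $\hat x$ of $\sum_if_{1i\mu}(\cdot,0)$ on $\mathcal X$. On $[0,6\mu]$ the derivative of this function is at most $3-m_1\Pr(\xi<-6)$, which is negative for large $m_1$. For such $m_1$ we have $\hat x\ge6\mu$, and so $F(\hat x,0)-F(0,0)\ge12\mu>\vartheta$.

**Example V.3 (the simulation in [1] is covered).** There $\mathcal X=\mathcal Y=\mathcal U=\mathcal W=[-1,1]$. Every cost has the form $\varphi(x)-\psi(y)$, and (1) and Assumption III.1 hold at all queried points.

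Let $w=(p-p(1))/\sigma^2$ on $[-1,1]$, the zero-bias density of $p$ [14]. Since $w'(t)=-tp(t)/\sigma^2$ and $w(\pm1)=0$, integration by parts gives $\int w=1$ and
$$
\frac1\mu\int_{-1}^1\varphi(x+\mu t)\,t\,p(t)\,dt=\sigma^2\,\frac{d}{dx}\int_{-1}^1\varphi(x+\mu t)\,w(t)\,dt.
$$
The same identity holds for $\psi$, and in each oracle the term depending on the other variable has mean zero. Now smooth both variables with $w$. Then Lemma III.1(ii) holds for the oracles $g_{\iota s}^k/\sigma^2$, parts (i) and (iii) follow as in Appendix A, and the smoothed game has a saddle point by compactness. Remark IV.2, applied with step sizes $\sigma^2\alpha_k$, gives (5).

## VI. Conclusion

The convergence theorem of Yue and Meng follows from one supermartingale. Disagreement $\Delta$ costs $O(\alpha_k\Delta)$ per step, while averaging gains $c\Delta^2$. The net cost is $O(\alpha_k^2)$, which is summable, so consensus need not be established beforehand.

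## Appendix A: Proof of Lemma III.1

Write $f=f_{\iota s}$ and $f_\mu=f_{\iota s\mu}$. By Assumption III.1, $f$ is $D_1$-Lipschitz in $x$ and $D_2$-Lipschitz in $y$. In particular it grows at most linearly, so we may write $f_\mu$ as a convolution and differentiate the Gaussian kernel under the integral. This gives
$$
\nabla_xf_\mu(x,y)=\tfrac1\mu\mathbb E[f(x+\mu\xi,y+\mu\eta)\,\xi],\qquad
\nabla_yf_\mu(x,y)=\tfrac1\mu\mathbb E[f(x+\mu\xi,y+\mu\eta)\,\eta]. \tag{7}
$$

(i) Averaging translates of $f$ preserves convexity, concavity and the Lipschitz constants. A convexity or concavity inequality that is strict for $f$ stays strict for small translates, by continuity. These translates have positive probability, so the inequality is strict for $f_\mu$. Hence one summand of $F_\mu$ is strictly convex-concave on $\mathcal X\times\mathcal Y$, and so is $F_\mu$.

(ii) The samples at step $k$ are centered and independent of the past, so (7) gives the conditional means. Each oracle has norm at most $(D_1\|\xi\|+D_2\|\eta\|)(\|\xi\|+\|\eta\|)$, where $(\xi,\eta)$ is its sample. This bound has a finite second moment.

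(iii) Jensen's inequality in $\eta$ and the bound $\mathbb E\|\xi\|\le\sqrt{n_1}$ give
$$
f_\mu(x,y)\le\mathbb Ef(x+\mu\xi,y)\le f(x,y)+\mu D_1\sqrt{n_1}.
$$
Jensen's inequality in $\xi$ likewise gives $f_\mu(x,y)\ge\mathbb Ef(x,y+\mu\eta)\ge f(x,y)-\mu D_2\sqrt{n_2}$. ∎

## Appendix B: Proof of Lemma IV.1

(i) Each row of $A$ satisfies the variance identity
$$
\sum_sa_{is}\|z_s\|^2-\|(A\mathbf z)_i\|^2=\sum_{s<t}a_{is}a_{it}\|z_s-z_t\|^2.
$$
Multiply by $\rho_i$, sum over $i$, and use $\rho^TA=\rho^T$:
$$
\|\mathbf z\|_\rho^2-\|A\mathbf z\|_\rho^2=\sum_i\rho_i\sum_{s<t}a_{is}a_{it}\|z_s-z_t\|^2.
$$
If $\delta(\mathbf z)>0$, join two nodes attaining it by a path with fewer than $m$ edges. Some edge $(s,i)$ of this path has $\|z_s-z_i\|\ge\delta(\mathbf z)/m$. Keeping only the term $\rho_ia_{ii}a_{is}\|z_s-z_i\|^2$ proves (i) with
$$
c=m^{-2}\min\{\rho_ia_{ii}a_{is}:a_{is}>0\}.
$$

(ii) Fix $i$ and put $z_s^k=[A^k]_{si}-\rho_i$. Then $\mathbf z^{k+1}=A\mathbf z^k$ and $\sum_s\rho_sz_s^k=0$. Zero therefore lies between the smallest and largest entries of $\mathbf z^k$, so $\|\mathbf z^k\|_\rho\le\delta(\mathbf z^k)$. By (i), $\|\mathbf z^{k+1}\|_\rho^2\le(1-c)\|\mathbf z^k\|_\rho^2$. Thus $[A^k]_{ii}\to\rho_i>0$ geometrically. Since also $[A^k]_{ii}\ge(a_{ii})^k>0$, the claim follows. ∎

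## Appendix C: Proof of Lemma IV.2

Let $c$ be the smaller of the constants of Lemma IV.1(i) for $A_1$ and $A_2$. Let $e_k$ be the largest of the numbers $|\rho_{1i}/\upsilon_{ii}^k-1|$ and $|\rho_{2j}/\omega_{jj}^k-1|$. By Lemma IV.1(ii), $\sum_ke_k<\infty$. Both $e_k$ and $\alpha_k$ are bounded. Below, $C$ denotes deterministic constants independent of $k$.

Fix $k$ and omit it from the current states, the oracles, $V$, $\Delta$ and $H$. Put
$$
u_i=(A_1\mathbf x)_i,\qquad\theta_i=\rho_{1i}/\upsilon_{ii}^k,\qquad G_i=\nabla_xf_{1i\mu}(x_i,\Pi_{1i}).
$$
Since $0\in\mathcal X$, the projection in (3) does not increase the norm. Expanding the square and using Lemma III.1(ii), we get
$$
\begin{aligned}
\rho_{1i}\,\mathbb E_k\|x_i^{k+1}\|^2
&\le\rho_{1i}\|u_i\|^2-2\alpha_k\theta_i\,G_i^Tu_i+C\alpha_k^2\\
&\le\rho_{1i}\|u_i\|^2-2\alpha_k\,G_i^Tu_i+C(\alpha_k^2+e_k)V.
\end{aligned} \tag{8}
$$
The second line uses $|\theta_i-1|\le e_k$, $\|G_i\|\le D_1$, $V\ge1$ and $\|u_i\|\le\max_s\|x_s\|\le CV$.

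The points $u_i$ and $x_1$ lie within $\Delta$ of $x_i$, and $\Pi_{1i}$ lies within $\Delta$ of $y_1$. Convexity and the gradient bounds of Lemma III.1(i) therefore give
$$
\begin{aligned}
G_i^Tu_i\ge G_i^Tx_i-D_1\Delta
&\ge f_{1i\mu}(x_i,\Pi_{1i})-f_{1i\mu}(0,\Pi_{1i})-D_1\Delta\\
&\ge f_{1i\mu}(x_1,y_1)-f_{1i\mu}(0,y_1)-2(D_1+D_2)\Delta.
\end{aligned}
$$
Insert this into (8), sum over $i$, and apply Lemma IV.1(i):
$$
\mathbb E_k\|\mathbf x^{k+1}\|_{\rho_1}^2\le\|\mathbf x\|_{\rho_1}^2-c\,\delta(\mathbf x)^2-2\alpha_k\big[F_\mu(x_1,y_1)-F_\mu(0,y_1)\big]+C\alpha_k\Delta+C(\alpha_k^2+e_k)V.
$$
The second subnetwork runs the same iteration with the variables exchanged and with the costs $-f_{2j}$. These are convex in $y$, and by (2) their smoothed versions sum to $-F_\mu$. Hence
$$
\mathbb E_k\|\mathbf y^{k+1}\|_{\rho_2}^2\le\|\mathbf y\|_{\rho_2}^2-c\,\delta(\mathbf y)^2-2\alpha_k\big[F_\mu(x_1,0)-F_\mu(x_1,y_1)\big]+C\alpha_k\Delta+C(\alpha_k^2+e_k)V.
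$$
The two brackets add up to $H-\Delta$, and $\delta(\mathbf x)^2+\delta(\mathbf y)^2\ge\Delta^2$. Adding the two inequalities gives
$$
\mathbb E_kV_{k+1}\le V-2\alpha_kH+\big(C\alpha_k\Delta-c\Delta^2\big)+C(\alpha_k^2+e_k)V.
$$
Finally, $C\alpha_k\Delta-c\Delta^2\le C^2\alpha_k^2/(4c)$ and $V\ge1$. This proves (4) with $\varepsilon_k$ a constant multiple of $\alpha_k^2+e_k$. ∎
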